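\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large\bf Exact Detection Delays for Diffuse Changes in High-dimensional\\
Vector Auto-regressive Models with Smooth Symmetric Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Tian and Safikhani (2024) monitor a high-dimensional vector auto-regression by summing squared prediction errors over a moving window. We ask how much faster any monitor can be. We take the baseline as known, the error coordinates as independent with a known symmetric density $f$, and the change as diffuse, meaning that its operator norm tends to zero. For regular $f$ we prove a lower bound on the delay and attain it, constant included. The result covers stable, well-conditioned baselines that are asymptotically traceless or are lag-one multiples of the identity. It covers all stable, well-conditioned baselines when the delay is much longer than the dimension. The constant depends on $f$ only through $\int (f')^2/f$ and $\int (f'')^2/f$. In these settings, squared prediction errors are asymptotically optimal if and only if the errors are Gaussian and the delay is much shorter than the dimension. Gaussian errors are not always the hardest case. We also find the order of the delay for symmetric beta errors with sharp edges. For uniform errors it does not depend on the dimension.

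\medskip
\noindent{\it Key words and phrases:} detection delay; Fisher information; minimax lower bound; sequential data; structural break.
\end{quotation}

\section{INTRODUCTION}

A forecasting model that stops fitting makes larger errors, and watching those errors is a natural way to detect a structural break. Tian and Safikhani \cite{TS} develop this idea for a $p$-dimensional vector auto-regressive (VAR) model with $h$ lags. Their monitor adds the squared prediction errors over a window of length $\omega$, standardizes the sum using the variance $V$ of a squared error coordinate, and compares it with a normal quantile. They allow general sub-Gaussian errors and give sufficient conditions for detection. They give no lower bound, which leaves open how much information the squared errors discard.

In fixed dimension, the optimal delay is governed by the Kullback--Leibler information \cite{Lorden,Lai}; auto-regressions are treated in \cite{PT}. Those results do not apply when the window is too short to estimate the change. In high dimension, exact constants are known for a change in a Gaussian mean \cite{LGS}. Minimax rates have been studied for offline changes in regression \cite{CL} and in low-rank Gaussian VAR models \cite{EKR}. The work closest to ours is that of Ingster, Tsybakov and Verzelen \cite{ITV}. They find the detection rate for a dense signal in a single regression with Gaussian noise by combining a residual energy statistic with a cross-covariance $U$-statistic. Two of the three parts of our monitor descend from these statistics.

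For non-Gaussian noise, $f''/f$ is the classical score against neglected heterogeneity \cite{Chesher}. The quantity $\int(f'')^2/f$ is studied in \cite{Bobkov}, and it appears together with the Fisher information in weak detection for spiked random matrices \cite{CLL,spiked}. The effect of the edges of a density on location problems is classical \cite{IH}. In these problems the noise does not feed back into the design. In a VAR it does, and the feedback changes the answer.

To describe our result, let $\kappa^2$ be the size of the change in the prediction norm. Let $\alpha$ be the permitted probability of a false alarm in any $\omega$ consecutive steps, and put $L=\log(1/\alpha)$. Write $I_1=\int(f')^2/f$ and $I_2=\int(f'')^2/f$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\omega\kappa^4}{p}\left\{\frac{I_2}{4}+I_1(I_1-1)\frac{a^2}{1-a^2}+\frac{I_1^2\,\omega}{2hp}\right\}.
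\end{equation}
Here $a$ is the coefficient of a baseline $aI_p$, and $a=0$ for the other baselines that we cover. We let $p,\omega,L\to\infty$ with $L=p^{o(1)}$. For diffuse changes and regular symmetric $f$, we show that the best worst-case probability of detection within $\omega$ steps passes from zero to one at $\Lambda=2L$. The three terms in \eqref{eq:Lambda} come from the marginal law of the residuals, their dependence on their own past, and their covariance with the lagged data.

Our contributions are as follows. The lower bound holds for every monitor, and an explicit monitor attains it. To our knowledge the constant is new even for Gaussian errors. The monitor of \cite{TS} has $\omega\kappa^4/(pV)$ in place of $\Lambda$, so we obtain its exact efficiency. We also show that some bounded error laws, which \cite{TS} allows, permit improvements by a power of $p$. The main step in the lower bound is an integration by parts under the posterior law of the change. It gives the sharp constant without a second moment of the likelihood ratio, which need not exist.

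Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the monitor. Section~\ref{sec:theory} states the main results, Section~\ref{sec:edge} treats errors with sharp edges, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $K'$ is the transpose of a matrix $K$. Its $i$-th row, written as a column, is $K_i$. Scalar functions act on vectors coordinatewise. Limits are taken as $p\to\infty$, and the positive constants $c,C$ do not depend on $p$. The $\sigma$-field of the data up to time $t$ is $\F_t$, and $\eps$ is a generic error coordinate.

\section{MODEL FORMULATION}\label{sec:model}

Fix $h$, and put $q=hp$, $B=(A_1,\dots,A_h)$ and $Z_t=(X_{t-1}',\dots,X_{t-h}')'$. The data follow
\[
X_t=BZ_t+\eps_t\quad(t\le t^*),\qquad X_t=(B+\Delta)Z_t+\eps_t\quad(t>t^*),
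\]
and are stationary before the change. Let $\Gamma$ be the pre-change covariance of $Z_t$, and define
\[
Y_t=\Gamma^{-1/2}Z_t,\qquad \Theta=\Delta\Gamma^{1/2},\qquad R_t=X_t-BZ_t .
\]
After the change, $R_t=\eps_t+U_t$ with $U_t=\Theta Y_t$. We consider the changes
\[
\mathcal D(\kappa,\delta)=\{\Delta:\ \|\Theta\|_F\ge\kappa,\ \|\Theta\|\le\delta\},\qquad\delta\to0 .
\]
Under our assumptions $\|\Theta\|_F$ has the same order as the jump size $\|\Delta\|_F$ used in \cite{TS}, and the two agree when $B=0$. The size $\kappa$ may tend to zero or to infinity.

A \emph{monitor} decides at each time, from the data so far, whether to raise an alarm. As in \cite{TS}, it keeps running after an alarm. It has \emph{level} $\alpha$ if, without a change, any $\omega$ consecutive times contain an alarm with probability at most $\alpha$. Its average run length is then at least of order $\omega/\alpha$. Its \emph{power} is the probability of an alarm in $(t^*,t^*+\omega]$. Throughout,
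\[
\omega\to\infty,\qquad L=\log(1/\alpha)\to\infty,\qquad L=p^{o(1)} .
\]

We call the change \emph{detectable} if some level-$\alpha$ monitors have power tending to one, uniformly in $t^*$ and $\Delta\in\mathcal D(\kappa,\delta)$, for every sequence $\delta\to0$. We call it \emph{undetectable} if, for some $\delta\to0$, the infimum of the power over $\mathcal D(\kappa,\delta)$ tends to zero for all level-$\alpha$ monitors and all $t^*$. Monitors may know $B$, $f$ and $\kappa$, so the lower bounds hold for any amount of training data.

\section{DETECTION ALGORITHM}\label{sec:alg}

The monitor builds an approximate likelihood ratio from estimates that use only past data, as in \cite{RS,LP}. It has a parameter $a$. We may take $a=0$ for any baseline, and we take $a$ to be the baseline coefficient when $h=1$ and $A_1=aI_p$. Write $\bar a=a^2/(1-a^2)$.

\subsection{Step I: Choice of Scores}

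Choose fixed bounded functions $g_1,g_2,g_3$ with three bounded derivatives, with $g_1,g_3$ odd and $g_2$ even. We require $\E g_2(\eps)=0$, $\E\,\eps g_3(\eps)=0$ and
\[
\E g_1'=\E g_1^2=:J_1>0,\qquad \E g_2''=\E g_2^2=:J_2>0,\qquad \E g_3'=\E g_3^2=:J_3\ge0,
\]
where all functions are evaluated at $\eps$. Put $\psi=-f'/f$ and $\phi=f''/f$, both set to zero where $f=0$. The best choices of $g_1,g_2,g_3$ approximate $\psi(x)$, $\phi(x)$ and $\psi(x)-x$.

\subsection{Step II: Test Statistic}

Fix an integer $\nu\ge2$ and put
\[
k=\lfloor\omega/(\nu+1)\rfloor,\quad \bar\omega=\nu k,\quad \ell=\lceil\sqrt p\,\rceil,\quad u^2=\kappa^2/p,\quad \tau^2=u^2/q .
\]
At each multiple of $k$, relabel the last $\bar\omega$ times as $1,\dots,\bar\omega$. Let $n(t)$ be the largest multiple of $k$ strictly below $t$, and let $H_n=\sum_{s=1}^n g_1(R_s)Y_s'$. Compute
\begin{gather*}
\mu_t=\tau^2H_{n(t)}Y_t\,\mathbf 1\{t>n(t)+\ell\},\qquad
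\pi_t=u^2\sum_{j=1}^{\min(\ell,t-1)}a^jg_3(R_{t-j}),\\
x_{t,i}=(\mu_{t,i}+\pi_{t,i})g_1(R_{t,i})+\tfrac12u^2g_2(R_{t,i}),\qquad
\sigma_{t,i}^2=J_1(\mu_{t,i}+\pi_{t,i})^2+\tfrac14J_2u^4 .
\end{gather*}
Raise an alarm if
\begin{equation}\label{eq:W}
W:=\sum_{t=1}^{\bar\omega}\sum_{i=1}^p\Big(x_{t,i}-\frac{x_{t,i}^2}{6}-\frac{\sigma_{t,i}^2}{3}\Big)\ \ge\ L+\log\lceil\omega/k\rceil .
\end{equation}

\section{THEORETICAL PROPERTIES}\label{sec:theory}

For a function $r$, write $\mathsf D(r)=\int r^2/(f+|r|)$, with $0/0=0$.

\begin{assumption}\label{A1}
The $\eps_{t,i}$ are independent, with a fixed even density $f$, variance one and a finite sixth moment.
\end{assumption}

\begin{assumption}\label{A2}
The baseline is stable, and the eigenvalues of $\Gamma$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}\label{A3}
The density is twice continuously differentiable. For some $\gamma\in(4,6]$, we have $\E\psi^4+\E|\phi|^{\gamma/2}<\infty$, and the remainder
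\[
r_y(x)=f(x-y)-f(x)\{1+y\psi(x)+y^2\phi(x)/2\}
\]
satisfies $\mathsf D(r_y)\le C|y|^\gamma$ for all $y$.
\end{assumption}

\begin{assumption}\label{A4}
One of the following holds.
(i) The companion matrix $\tilde A$ of $B$ satisfies $\tr\tilde A^j=o(p)$ for each fixed $j\ge1$.
(ii) $h=1$ and $A_1=aI_p$, with $a\in(-1,1)$ fixed.
(iii) $\omega/p\to\infty$.
In cases (i) and (iii) we put $a=0$.
\end{assumption}

Assumption~\ref{A3} holds whenever $\log f$ has bounded second and third derivatives, as for Gaussian, logistic and Student densities. It also holds for the beta densities of Section~\ref{sec:edge} with $\beta>4$; see Lemma~\ref{lem:ex}. Assumption~\ref{A4}(i) covers acyclic networks and all baselines with $o(p)$ nonzero coefficients. Assumption~\ref{A4}(ii) covers both baselines in the numerical comparison of \cite{TS}, namely $0$ and $0.8I_p$.

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{A1}--\ref{A4}, the change is undetectable if $\Lambda\le(2-\eta)L$ for a fixed $\eta\in(0,2)$. In case (ii) with $\omega=o(p)$, this remains true when $\Delta$ is known to have at most $s_0$ nonzero entries, provided that $s_0/(p\omega)\to\infty$.
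\end{theorem}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{A1}--\ref{A4}, the change is detectable if $\Lambda\ge(2+\eta)L$ for a fixed $\eta>0$. The monitor \eqref{eq:W} achieves this, with suitable scores and $\nu$, and with $\kappa$ lowered until $\Lambda=(2+\eta)L$.
\end{theorem}

Put $I_*=I_2+4I_1(I_1-1)\bar a$. Solving $\Lambda=2L$ gives the optimal delay
\begin{equation}\label{eq:opt}
\omega^*=\frac{16\,pL}{\kappa^4\Big\{I_*+\sqrt{I_*^2+64I_1^2L/(h\kappa^4)}\Big\}} .
\end{equation}

\begin{remark}\label{rem:general}
Without Assumption~\ref{A4}, the order of \eqref{eq:opt} is still correct. With $a=0$, Theorem~\ref{th:upper} holds as stated, and the change is undetectable if $\Lambda=o(L)$.
\end{remark}

With the true parameters and $V=\Var(\eps^2)$, the statistic of \cite{TS} is
\[
T_t=(\omega pV)^{-1/2}\sum_{s=t-\omega+1}^{t}(\|R_s\|^2-p).
\]
An alarm is raised when $|T_t|$ exceeds a normal quantile $z\sim\sqrt{2L}$.

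\begin{corollary}\label{cor:TS}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\|\Theta\|_F=\kappa$ and $\|\Theta\|\to0$, and put $\omega_{\rm TS}=2VpL/\kappa^4$. For fixed $\eta>0$, the power of this monitor tends to zero if $\omega\le(1-\eta)\omega_{\rm TS}$, and to one if $\omega\ge(1+\eta)\omega_{\rm TS}$. If Assumptions~\ref{A3} and~\ref{A4} also hold, then
\[
\frac{\omega_{\rm TS}}{\omega^*}=\frac V8\left\{I_*+\sqrt{I_*^2+\frac{64I_1^2L}{h\kappa^4}}\right\}\ \ge\ \frac{VI_2}{4}\ \ge\ 1 .
\]
The ratio tends to one if and only if $f$ is Gaussian and $\omega^*=o(p)$. In that case the monitor has level $\alpha$ for some $z\sim\sqrt{2L}$.
\end{corollary}

So there is one regime in which squared prediction errors cannot be improved, even in the constant. When $\omega^*/p\to\infty$, they lose an unbounded factor for every regular error law.

\begin{remark}\label{rem:student}
The Gaussian law minimizes $I_1$ at fixed variance, but it does not minimize $I_2$. It has $I_2=2$, whereas the standardized Student law with $20$ degrees of freedom has $I_2=1.873\ldots$ (Lemma~\ref{lem:ex}). Under Assumption~\ref{A4}(i) with $\omega^*=o(p)$, these Student errors force a delay about $7\%$ longer than Gaussian errors do. Since $I_1>1$ for every other law than the Gaussian, a persistent baseline $aI_p$ lowers $\omega^*$ at given $\kappa$ exactly when the errors are not Gaussian.
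\end{remark}

The baseline may be estimated from a training sample.

\begin{corollary}\label{cor:plug}
In Theorem~\ref{th:upper}, let $f$ be sub-Gaussian, and let $\hat B$ be deterministic with $(\omega+L)\|\hat B-B\|_F^2\to0$. Run the monitor with $\hat B$ and its stationary covariance. Replace $W$ by $W-\epsilon\sum\sigma_{t,i}^2-1$ for a small fixed $\epsilon>0$. Then the level is $\alpha$ for large $p$, and the power still tends to one.
\end{corollary}

By conditioning, this applies with probability tending to one to an estimator computed from an independent sample of size $n_0$. At the Lasso rate $\|\hat B-B\|_F^2=O_P(s_0\log p/n_0)$ for a baseline with $s_0$ nonzero entries, it suffices that $n_0\gg(\omega+L)s_0\log p$. We do not claim that this training size is optimal.

\section{ERRORS WITH SHARP EDGES}\label{sec:edge}

Sub-Gaussian errors need not have finite $I_2$. Consider the symmetric beta densities of variance one,
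\[
f_\beta(x)\propto\{1-x^2/(2\beta+1)\}^{\beta-1},\qquad |x|<\sqrt{2\beta+1}.
\]
The case $\beta=1$ is the uniform law.

\begin{theorem}\label{th:edge}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $f=f_\beta$, and fix $\eta\in(0,2)$.
\begin{enumerate}
\item[(a)] If $0<\beta<2$, the change is detectable when $\omega\kappa^\beta\to\infty$ and undetectable when $\omega\kappa^\beta\to0$.
\item[(b)] If $2<\beta<4$, put $\Lambda_e=\omega\kappa^\beta p^{1-\beta/2}$ and $\Lambda_c=I_1^2\omega^2\kappa^4/(2hp^2)$. The change is detectable when $\Lambda_e\to\infty$ or $\Lambda_c\ge(2+\eta)L$. It is undetectable when $\Lambda_e\to0$ and $\Lambda_c\le(2-\eta)L$.
\end{enumerate}
\end{theorem}

For uniform errors and $\kappa\to0$, the optimal delay has order $1/\kappa$, while squared prediction errors need order $pL/\kappa^4$.

\section{CONCLUDING REMARKS}\label{sec:end}

We have found the exact delay for diffuse changes under Assumptions~\ref{A1}--\ref{A4}, and with it the exact cost of monitoring squared prediction errors. Several questions remain. Our monitor uses the error density, and we do not treat unknown or asymmetric $f$. The upper bounds exclude changes whose operator norm stays bounded away from zero. Theorem~\ref{th:lower} does not cover changes known to be as sparse as in the theorems of \cite{TS}, and a monitor that exploits such sparsity may be faster than \eqref{eq:opt}. Finally, for a general baseline with $\omega=O(p)$ we have the order of the delay but not its constant.

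\appendix

\section{DEFINITIONS}

\begin{definition}
Let $\Phi_0=\Gamma^{-1/2}\tilde A\Gamma^{1/2}$, $N=\Gamma^{-1/2}(I_p,0,\dots,0)'$ and $\Phi=\Phi_0+N\Theta$. After the change, $Y_{t+1}=\Phi Y_t+N\eps_t$. Before it, the same recursion holds with $\Phi_0$. Stationarity gives $\Phi_0\Phi_0'+NN'=I$, so $\|\Phi_0\|\le1$ and $\|N\|\le1$. We write $\Sigma_t=\Var(Y_t)$.
\end{definition}

\begin{definition}\label{def:prior}
Given $u>0$, the \emph{Gaussian prior} is $\Theta=\Theta^0+\tau\Xi$ with $\tau^2=u^2/d$. The rows $\Xi_i\sim\mathcal N(0,P_i)$ are independent, and each $P_i$ is a coordinate projection of rank $d$. The mean is $\Theta^0=-au^2\Gamma^{1/2}$ under Assumption~\ref{A4}(ii), and $\Theta^0=0$ otherwise.

In the \emph{dense} version, $d=q$. In the \emph{sparse} version, used only in case (ii), we choose $\lfloor p/d\rfloor$ disjoint sets of $d$ columns. Each row is assigned to one set, with at most $2d$ rows per set, and $P_i$ projects on the set of row $i$.

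We take $t^*=0$ and write $\bar P$, $\bar\E$ for the joint law of $\Theta$ and the data. Put
\[
m_{t,i}=\bar\E(U_{t,i}\mid\F_{t-1}),\qquad v_{t,i}=\bar\E(U_{t,i}^2\mid\F_{t-1}).
\]
\end{definition}

\section{LEMMAS AND PROOFS}

\begin{lemma}\label{lem:mom}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\|\Theta\|\le\delta\to0$. There is $\rho<1$ such that the following hold for large $p$, all times and all deterministic matrices $K,K_1,K_2$.
\begin{enumerate}
\item[(a)] $\|\Phi^h\|\le\rho$, $\|\Phi^j\|\le C\rho^j$ and $\|\Sigma_t-I\|\le C\delta$.
\item[(b)] $\E\|KY_t\|^6\le C\|K\|_F^6$ and $\Var(Y_t'KY_t)\le C\|K\|_F^2$.
\item[(c)] Let $F$ be a fixed Lipschitz function with $F(0)=0$. A sum of $F(K_1Y_t)(K_2Y_t)'$, or of $F(K_1Y_t)'K_2Y_t$, over at most $\omega$ consecutive times is within $C\sqrt\omega\|K_1\|_F\|K_2\|_F$ of its mean in $L^2$.
\item[(d)] Let $n\ge t^*$. For $t>n+\ell$ we have $Y_t=y_t+\tilde Y_t$. Here $y_t$ is $\F_n$-measurable, and $\tilde Y_t$ is centered and independent of $\F_n$, with covariance $I+o(1)$. On an event in $\F_n$ of probability tending to one, $\sum_t\|y_t\|^2\le1$, and (b) and (c) hold for these times conditionally on $\F_n$.
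\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|\Phi_0\|\le1$, we have $\|B\|\le C$. Under the baseline and given $Z_{t-h}$, the vector $(\eps_{t-1},\dots,\eps_{t-h})$ is an affine function of $Z_t$. Its matrix is block triangular with blocks $I,-A_1,\dots,-A_{h-1}$, so it has bounded norm. Hence $I-\Phi_0^h(\Phi_0^h)'=\Var(Y_t\mid Y_{t-h})\succeq cI$. As $\|\Phi-\Phi_0\|\le\delta$, the bounds on the powers follow. The bound on $\Sigma_t$ follows by iterating
\[
\Sigma_{t+1}-I=\Phi(\Sigma_t-I)\Phi'+\Phi\Phi'-\Phi_0\Phi_0' .
\]

Thus $Y_t$ is a linear function of past errors, and the coefficient of $\eps_s$ has norm at most $C\rho^{t-s}$. Part (b) follows from Rosenthal's inequality applied to each row of $K$, Minkowski's inequality, and the variance formula for a quadratic form in independent variables.

Replacing $\eps_s$ by an independent copy changes the $t$-th term in (c) by at most $C\rho^{t-s}\|K_1\|_F\|K_2\|_F$ in $L^2$ when $t>s$, and not at all otherwise. The Efron--Stein inequality gives (c). For (d), take $y_t=\Phi^{t-n-1}Y_{n+1}$ and the event $\{\|Y_{n+1}\|\le p\}$, and repeat these arguments.
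\end{proof}

\begin{lemma}\label{lem:power}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $a$ as in Section~\ref{sec:alg}. Without a change, $\E e^W\le1$. Suppose instead that the window lies after a change $\Delta\in\mathcal D(\kappa,\delta)$ with $\delta\to0$, and that $\kappa^4\omega(\omega+p)/p^2\asymp L$. Then, uniformly,
\[
W\ge\{\tfrac12-o_P(1)\}\Lambda_g,\qquad
\Lambda_g=\frac{\bar\omega\kappa^4}{p}\Big\{\frac{J_2}4+J_1J_3\bar a+\Big(1-\frac1\nu\Big)\frac{J_1^2\bar\omega}{2q}\Big\}.
\]
\end{lemma}

\begin{proof}
We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of \cite{Delyon}. It holds because the derivative of $\log(1+x+x^2/3)-x+x^2/6$ has the sign of $x$. Given $\F_{t-1}$ the $x_{t,i}$ are independent, so
\begin{equation}\label{eq:super}
\E\exp\sum_{t,i}\Big\{x_{t,i}-\tfrac16x_{t,i}^2-\E(x_{t,i}\mid\F_{t-1})-\tfrac13\E(x_{t,i}^2\mid\F_{t-1})\Big\}\le1 .
\end{equation}
Without a change the two conditional moments are $0$ and $\sigma_{t,i}^2$. This proves the first claim.

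Now take any sequence of changes as in the statement. Put $\lambda=\|\Theta\|_F\ge\kappa$, $\lambda_i=\|\Theta_i\|\le\delta$, $w=\omega+p$ and $S=\tau^2\omega w\lambda^2$. From $\kappa^2\asymp p\sqrt{L/(\omega w)}$ we get
\begin{equation}\label{eq:scales}
S\asymp\frac{\Lambda_g\lambda^2}{\kappa^2}\to\infty,\quad \tau^4p^2\omega w\le CS,\quad \tau^2\omega\to0,\quad \omega\lambda^2\to\infty,\quad \frac{p}{w\lambda}\to0 .
\end{equation}
Let $G_j(y)=\E g_j(\eps+y)$. By parity, $G_j(y)=J_jy+O(|y|^3)$ for $j=1,3$, and $G_2(y)=J_2y^2/2+O(|y|^3)$. Given $\F_{t-1}$, the vector $\zeta^j_t=g_j(R_t)-G_j(U_t)$ has independent, bounded, centered coordinates.

For $j=1,3$, $n\le\bar\omega$ and deterministic $K$ with $\|K\|\le C$, we have uniformly
\begin{equation}\label{eq:lin}
\E\Big|\sum_{s\le n}g_j(R_s)'\Theta KY_s-nJ_j\tr(\Theta K\Theta')\Big|=o(\omega\lambda^2).
\end{equation}
Indeed, the terms $\zeta_s^j$ contribute a martingale of $L^2$ norm $O(\sqrt\omega\lambda)$. The cubic remainder of $G_j$ contributes $O(\omega\delta^2\lambda^2)$. By Lemma~\ref{lem:mom}, the sum $J_j\sum U_s'\Theta KY_s$ is within $O(\sqrt\omega\lambda^2+\omega\delta\lambda^2)$ of the stated value.

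\emph{The matrices $H_n$.} Let $n<\bar\omega$ be a multiple of $k$. Write $H=H_n=M_n+Q$, with $M_n=\sum_{s\le n}\zeta^1_sY_s'$ and $Q=\sum_{s\le n}G_1(U_s)Y_s'$. Each row of $M_n$ has mean square at most $C\omega p$. Testing against unit vectors gives $\|\E\,G_1(U_{s,i})Y_s\|\le C\lambda_i$, so Lemma~\ref{lem:mom}(c) gives $\E\|Q_i\|^2\le C\lambda_i^2\omega w$. Therefore
\begin{equation}\label{eq:H}
\E\|H_i\|^2\le C\omega w,\qquad\|H\|_F=O_P(p\sqrt\omega+\lambda\sqrt{\omega w}).
\end{equation}
Next,
\[
\|M_n\|_F^2=\sum_{s\le n}\|\zeta^1_s\|^2\|Y_s\|^2+2\sum_{s\le n}(\zeta^1_s)'M_{s-1}Y_s .
\]
Uniformly in $s$, the bounded variable $\|\zeta_s^1\|^2/p$ tends to $J_1$ in probability, and $\|Y_s\|^2/q\to1$ in $L^2$. So the first sum is $npqJ_1+o_P(\omega p^2)$. The second is a martingale with predictable variation at most $C\max_s\|M_s\|_F^2\sum_s\|Y_s\|^2=O_P(\omega^2p^3)$, so it is $o_P(\omega p^2)$. Also $\tau^4\omega\|Q\|_F^2=O_P(\tau^2\omega S)=o_P(S)$. Hence
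\begin{equation}\label{eq:Hnorm}
\tau^4\omega\|H\|_F^2=\tau^4\omega\,npqJ_1+o_P(S)=O_P(S).
\end{equation}

\emph{The terms $\mu_t$.} The block after time $n$ has $k'=(k-\ell)_+$ times at which $\mu_t$ can be nonzero. Condition on $\F_n$ and use Lemma~\ref{lem:mom}(d). Summing over the block and using \eqref{eq:Hnorm}, we get $\sum\|\mu_t\|^2=\tau^4k'npqJ_1+o_P(S)$. Similarly, for a deterministic symmetric $K=I+o(1)$,
\[
\sum\mu_t'U_t=\tau^2k'\tr(H'\Theta K)+O_P(\tau^2\sqrt\omega\,\|H\|_F\lambda)=\tau^2k'nJ_1\lambda^2+o_P(S),
\]
by \eqref{eq:scales}, \eqref{eq:lin} and \eqref{eq:H}. The sum of $|\mu_t'\{G_1(U_t)-J_1U_t\}|$ has conditional mean at most $C\tau^2\omega\sum_i\|H_i\|\lambda_i^3=O_P(\delta S)$.

Put $\Omega=(1-1/\nu)\bar\omega^2/2$. Over the $\nu$ blocks, $\sum nk'=\Omega+o(\omega w)$. So over the whole window
\begin{equation}\label{eq:mu}
\sum\|\mu_t\|^2=\tau^4pqJ_1\Omega+o_P(S),\qquad\sum\mu_t'G_1(U_t)=\tau^2J_1^2\lambda^2\Omega+o_P(S).
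\end{equation}

\emph{The terms $\pi_t$.} These vanish unless $\Phi_0=aI$. Let $\tilde\pi_t$ be $\pi_t$ with $\eps$ in place of $R$. Then $\E\sum\|\pi_t-\tilde\pi_t\|^2\le Cu^4\omega p\delta^2=o(S)$. The coordinates of $\tilde\pi_t/u^2$ are bounded and independent, so $\sum\|\tilde\pi_t\|^2=u^4\bar\omega pJ_3\bar a+o_P(S)$.

If $t>n(t)+\ell$ and $j\le\ell$, then $\eps_{t-j}$ is independent of $\F_{n(t)}$. Since $\E g_3=\E\,\eps g_3=0$, the variable $g_3(\eps_{t-j})'HY_t$ has conditional mean square at most $C\|H\|_F^2$. Each block therefore contributes $O_P(\tau^2u^2\omega\|H\|_F)=O_P(S/\sqrt p)$ to $\sum|\mu_t'\tilde\pi_t|$. With \eqref{eq:mu} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:var}
\sum\sigma_{t,i}^2=\Lambda_g+o_P(S).
\end{equation}

Next, $\sum_t\pi_t'U_t=u^2\sum_{j\le\ell}a^j\sum_{s\le\bar\omega-j}g_3(R_s)'U_{s+j}$, where
\[
U_{s+j}=\Theta\Phi^jY_s+\sum_{l=0}^{j-1}K^{(l)}\eps_{s+l},\qquad K^{(l)}=\Theta\Phi^{j-1-l}N .
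\]
For $l\ge1$, the sum $\sum_sg_3(R_s)'K^{(l)}\eps_{s+l}$ is a martingale. Splitting $g_3(R_s)=\zeta_s^3+G_3(U_s)$ bounds its $L^2$ norm by $C\rho^{j-l}\sqrt\omega\lambda$. For $l=0$ the same bound holds after subtracting the conditional means given $\F_{s-1}$. The function $y\mapsto\E\,\eps g_3(\eps+y)$ is even and vanishes at zero, so it is $O(y^2)$. Those conditional means are therefore $O(\delta\|U_s\|^2)$.

In total these terms are $o(\omega\lambda^2)$ in $L^1$, uniformly in $j$. We apply \eqref{eq:lin} with $K=\Phi^j$ to the remaining term, and note that $\tr(\Theta\Phi^j\Theta')/\lambda^2\to a^j$ boundedly. Since $|\pi_{t,i}|\le Cu^2$ and $\sum\lambda_i^3\le\delta\lambda^2$, it follows that
\begin{equation}\label{eq:pi}
\sum\pi_t'G_1(U_t)=u^2\bar\omega J_1J_3\bar a\lambda^2+o_P(S).
\end{equation}

\emph{Conclusion.} Lemma~\ref{lem:mom} gives $\sum G_2(U_{t,i})=\bar\omega J_2\lambda^2/2+o_P(\omega\lambda^2)$. With \eqref{eq:mu} and \eqref{eq:pi}, this yields
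\[
\sum\E(x_{t,i}\mid\F_{t-1})=\Lambda_g\lambda^2/\kappa^2+o_P(S).
\]
Since $|x_{t,i}|\le C\sigma_{t,i}$, the martingale part of $\sum x_{t,i}$ is $O_P(\sqrt S)$.

Further, $|\E(x_{t,i}^2\mid\F_{t-1})-\sigma_{t,i}^2|\le C\sigma_{t,i}^2|U_{t,i}|$. Conditioning block by block gives $\sum\sigma_{t,i}^2|U_{t,i}|=O_P(\delta S)$ and $\sum\sigma_{t,i}^4=O_P(S^2/\omega)$. The latter controls the martingale part of $\sum x_{t,i}^2$. So $\sum x_{t,i}^2=\Lambda_g+o_P(S)$ by \eqref{eq:var}. Thus $W=\Lambda_g(\lambda^2/\kappa^2-1/2)+o_P(S)$, and \eqref{eq:scales} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:LR}
Under $P$, let a finite sequence of observations be independent with density $f$, and independent of some initial data. Under $\bar P$, let the initial data have the same law, and let the $j$-th observation have conditional density $\bar f_j=f(1+z_j)+r_j$, where $z_j$ and $r_j$ are predictable functions. Suppose that, for some $b\in(2,3]$,
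\[
\bar\E\sum_j\int z_j^2f\le S,\qquad\bar\E\sum_j\Big\{\int|z_j|^bf+\mathsf D(r_j)\Big\}\to0 .
\]
Then, with $\bar P$-probability tending to one, the log-likelihood ratio satisfies $\mathcal L\le\mathcal K+\mathcal M$, where
\[
\mathcal K\ge0,\qquad\bar\E\mathcal K\le S/2+o(1+S),\qquad\bar\E\mathcal M^2\le S+o(1+S).
\]
\end{lemma}

\begin{proof}
We drop the index $j$. Let $\mathcal S=\{f>0,\ \bar f\le2f\}$, and put $w=\bar f/f-1$ on $\mathcal S$. Outside $\mathcal S$ we have $\bar f\le2(\bar f-f)\le4\max(|z|f,|r|)$, and this maximum is at least $f/2$. Hence
\[
\int_{\mathcal S^c}\bar f\le16\int|z|^bf+12\,\mathsf D(r).
\]
So with probability tending to one every observation lies in its set $\mathcal S$, and then $\mathcal L=\sum\mathbf 1_{\mathcal S}\log(1+w)$.

Let $\mathcal M$ be the martingale part of this sum. Since $\int_{\mathcal S}wf\le0$, its compensator is at most
\[
\mathcal K=\sum\int_{\mathcal S}\{(1+w)\log(1+w)-w\}f .
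\]
For $|w|\le1$, the expression in braces lies between $0$ and $(w^2+|w|^3)/2$, and $(1+w)\log^2(1+w)\le w^2$.

Finally, $|w|\le\min(|z|,1)+\min(|r|/f,1)$ and $\int\min(|r|/f,1)^2f\le2\mathsf D(r)$. Therefore $\bar\E\sum\int_{\mathcal S}w^2f\le\{\sqrt S+o(1)\}^2$ and $\bar\E\sum\int_{\mathcal S}|w|^3f\to0$, which gives both moment bounds.
\end{proof}

\begin{lemma}\label{lem:post}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $f$ have a bounded continuous derivative, with $\E\psi^2(1+\eps^2)<\infty$. Take the Gaussian prior with $d\to\infty$ and $\omega pu^4(1+\omega/d)\le CL$. Then, uniformly in $t\le\omega$ and $i$,
\[
\bar\E U_{t,i}^6\le Cu^6,\qquad\bar\E v_{t,i}^2=\{1+o(1)\}u^4 .
\]
For every baseline,
\begin{equation}\label{eq:mgen}
\sum_{t,i}\bar\E m_{t,i}^2\le\omega pu^4\Big[\{1+o(1)\}\sqrt{I_1\omega/(2d)}+C\Big]^2 .
\end{equation}
Under Assumption~\ref{A4}(i) or (ii),
\begin{equation}\label{eq:msharp}
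\sum_{t,i}\bar\E m_{t,i}^2\le\omega pu^4\Big\{(I_1-1)\bar a+\frac{I_1\omega}{2d}+o\Big(1+\frac\omega d\Big)\Big\}.
\end{equation}
For each $b\in(2,3]$, $\sum_{t,i}\bar\E(|m_{t,i}|^b+v_{t,i}^b)\to0$.
\end{lemma}

\begin{proof}
\emph{Integration by parts.} Given $\F_{t-1}$, the rows of $\Theta$ are independent. On its affine support, row $i$ has density proportional to
\[
\exp\{-\|\theta-\Theta_i^0\|^2/(2\tau^2)\}\prod_{s=1}^{t-1}f(R_{s,i}-\theta'Y_s).
\]
The derivative of this function in the direction $P_iY_t$ integrates to zero. So does the derivative of its product with $\theta'Y_t$. Put
\[
\xi_{t,i}=(\Theta^0Y_t)_i+\tau^2\sum_{s=1}^{t-1}\psi(\eps_{s,i})Y_s'P_iY_t .
\]
The two identities read
\begin{equation}\label{eq:stein}
m_{t,i}=\bar\E(\xi_{t,i}\mid\F_{t-1}),\qquad v_{t,i}=\tau^2\|P_iY_t\|^2+\bar\E(U_{t,i}\xi_{t,i}\mid\F_{t-1}).
\end{equation}
In particular $\bar\E m_{t,i}^2\le\bar\E\xi_{t,i}^2$. The right side can be computed by conditioning on $\Theta$.

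\emph{Removing large $\Theta$.} The hypothesis gives $u\le p^{-1/4+o(1)}$ and $\omega\tau^2\le p^{-1/2+o(1)}$. The norm $\|\Theta\|$ is a $\tau$-Lipschitz function of standard normal variables, with mean at most $Cu\sqrt{\log p}$. Let $\mathcal G=\{\|\Theta\|\le p^{-1/5}\}$. For fixed $C_1$, Gaussian concentration and the Cauchy--Schwarz inequality give
\[
\bar\E\big(e^{C_1\omega\|\Theta\|};\mathcal G^c\big)\le\exp\big(C\omega u\sqrt{\log p}+C\omega^2\tau^2-cp^{-2/5}\tau^{-2}\big)\le\exp\big(-\tfrac c2p^{-2/5}\tau^{-2}\big).
\]
This is smaller than every power of $\tau$, while $p,\omega\le\tau^{-5}$. Also $\|Y_t\|\le e^{\omega\|\Theta\|}(\|Y_1\|+\sum_{s=1}^{t-1}\|\eps_s\|)$. So $\mathcal G^c$ contributes less than every power of $\tau$ to the means of $U_{t,i}^6$, $\|Y_t\|^2$ and $\xi_{t,i}^2$. On $\mathcal G$, Lemma~\ref{lem:mom} applies. It gives $\bar\E(U_{t,i}^6;\mathcal G)\le C\bar\E\|\Theta_i\|^6\le Cu^6$.

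\emph{The mean square of $\xi_{t,i}$.} Condition on $\Theta\in\mathcal G$, and write $\psi_s=\psi(\eps_{s,i})$. Expanding $Y_t$ from time $s$ splits $\sum_s\psi_sY_s'P_iY_t$ into
\[
\underbrace{\sum_{s<t}\psi_sY_s'P_i\Phi^{t-s}Y_s}_{T_1}
+\underbrace{\sum_{s<t}\psi_sY_s'P_i\Phi^{t-1-s}N\eps_s}_{T_2}
+\underbrace{\sum_{j<t}\Big(\sum_{s<j}\psi_sY_s\Big)'P_i\Phi^{t-1-j}N\eps_j}_{T_3}.
\]
\begin{itemize}
\item For $T_1$, put $c_j=\tr(P_i\Phi_0^j)/d$, so that $|c_j|\le C\rho^j$. By Lemma~\ref{lem:mom}, the $L^2$ norm of $Y_s'P_i\Phi^jY_s/d-c_j$ is at most $C\rho^j$, and it tends to zero for each fixed $j$. Hence $T_1=d\sum_{j<t}c_j\psi_{t-j}+o(d)$ in $L^2$.
\item For $T_2$, the triangle inequality bounds the $L^2$ norm by $C\sqrt d$.
\item For $T_3$, martingale orthogonality in $j$ and then in $s$ gives
\[
\E T_3^2=I_1\sum_{s<j<t}\tr\{\Sigma_sP_i\Phi^{t-1-j}NN'(\Phi^{t-1-j})'P_i\}\le I_1\sum_{s<t}\tr(\Sigma_sP_i\Sigma_tP_i).
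\]
The last sum is $\{1+o(1)\}(t-1)d$.
\end{itemize}
The term $(\Theta^0Y_t)_i$ is $O(u^2)$ in $L^2$. Minkowski's inequality now gives \eqref{eq:mgen}, and also $\bar\E\xi_{t,i}^2\le Cu^4(1+\omega/d)=o(u^2)$.

In case (i), each $c_j=\tr\tilde A^j/q$ tends to zero, so $T_1=o(d)$ and \eqref{eq:msharp} follows. In case (ii), $c_j=a^j$ and
\[
(\Theta^0Y_t)_i=-u^2aX_{t-1,i}=-u^2\Big\{\sum_{j=1}^{t-1}a^j(\eps_{t-j,i}+U_{t-j,i})+a^tX_{0,i}\Big\}.
\]
Thus, up to an $L^2$ error of $u^2\{o(1)+C|a|^t\}$,
\[
\xi_{t,i}=u^2\sum_{j=1}^{t-1}a^j\{\psi(\eps_{t-j,i})-\eps_{t-j,i}\}+\tau^2T_3 .
\]
Since $\E\,\eps\psi(\eps)=1$, the variable $\psi(\eps)-\eps$ is orthogonal to $\eps$ and has variance $I_1-1$. The two terms on the right are therefore orthogonal. Summing their mean squares gives \eqref{eq:msharp}.

\emph{The remaining claims.} By \eqref{eq:stein}, Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality, $v_{t,i}/u^2\to1$ in $L^1$. This ratio is bounded in $L^3$, so it also converges in $L^2$. Next, $\sum\bar\E v_{t,i}^b\le C\omega pu^{2b}\le CLu^{2b-4}\to0$. Finally, $|m|^b\le m^2u^{(b-2)/4}+m^6/u$ for every real $m$. Hence $\sum\bar\E|m_{t,i}|^b\le CL(u^{(b-2)/4}+u)\to0$.
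\end{proof}

\begin{lemma}\label{lem:ex}
(a) Assumption~\ref{A3} holds if $\log f$ has bounded second and third derivatives.

(b) Let $f=f_\beta$ and $j\in\{0,1,2\}$. Let $r_y$ be the remainder of the Taylor expansion of $f(\cdot-y)$ of degree $j$ in $y$. If $2j<\gamma<2j+2$ and $\gamma\le\beta$, then $\mathsf D(r_y)\le C|y|^\gamma$. Assumption~\ref{A3} holds for $\beta>4$.

(c) The standardized Student law with $20$ degrees of freedom has $I_2=1.873\ldots$
\end{lemma}

\begin{proof}
(a) We have $f(x-y)/f(x)\ge e^{y\psi(x)-Cy^2}$, so $\E e^{y\psi}\le e^{Cy^2}$. Also $|\phi|\le C+\psi^2$, which gives the moment conditions. For $|y|\le1$, Taylor's theorem gives $|r_y|/f\le C|y|^3(1+|\psi|)^3e^{|\psi|}$, so $\mathsf D(r_y)\le Cy^6$. For $|y|>1$, use $\mathsf D(r_y)\le\int|r_y|\le Cy^2$.

(b) For $|y|>1$, use $\int|r_y|\le C|y|^j$. For $|y|\le1$, the points within $2|y|$ of an endpoint contribute at most $C|y|^\beta$ to $\int|r_y|$. At an interior point at distance $x>2|y|$ from the nearer endpoint,
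\[
r_y^2/f\le C|y|^{2j+2}x^{\beta-2j-3}\le C|y|^{2j+2}x^{\gamma-2j-3},
\]
which integrates to at most $C|y|^\gamma$. Elsewhere $r_y=0$. For $\beta>4$, take $j=2$ and $4<\gamma<\min(\beta,6)$. The moment conditions follow from $|\psi|\le C/x$ and $|\phi|\le C/x^2$.

(c) Before standardization, $w=20/(20+\eps^2)$ has the Beta$(10,1/2)$ law and $\phi=1.05\,w(22-23w)$. The beta moments give $\E\phi^2=471240/310500$. Standardization multiplies this by $(10/9)^2$.
\end{proof}

\section{PROOF OF THEOREMS}

We prove Theorem~\ref{th:upper} first, because the lower bound uses the same scores.

\subsection*{Proof of Theorem~\ref{th:upper}:}

Approximate $\psi(x)$, $\phi(x)$ and $\psi(x)-x$ in $L^2(f)$ by smooth, compactly supported functions of the same parity. For such a function $g$, we have $\E g'=\E g\psi$ and $\E g''=\E g\phi$. Center the second function. Subtract from the third a multiple of a fixed smooth, odd, compactly supported function, so that it becomes orthogonal to $\eps$. Both corrections tend to zero, because $\E\phi=0$ and $\E\,\eps\{\psi(\eps)-\eps\}=0$. Rescale the three functions to meet the conditions of Step I, taking $g_3=0$ if $I_1=1$. Then $(J_1,J_2,J_3)$ is as close to $(I_1,I_2,I_1-1)$ as we wish.

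So for any $\epsilon>0$ there are scores and $\nu$ with $\Lambda_g\ge(1-\epsilon)\Lambda$ for large $p$. The level is $\alpha$ by Lemma~\ref{lem:power}, Markov's inequality and a union bound over $\lceil\omega/k\rceil$ evaluation times. One of the windows lies inside $(t^*,t^*+\omega]$. For that window, Lemma~\ref{lem:power} gives $W\ge\{1-\epsilon-o_P(1)\}(1+\eta/2)L$, which exceeds the threshold when $\epsilon$ is small. With $a=0$, this argument works for every baseline. \qed

\subsection*{Proof of Theorem~\ref{th:lower}:}

Choose $\kappa_1$ so that the corresponding value of \eqref{eq:Lambda} is $\Lambda_1=(2-\eta/2)L$. Then $\kappa_1\ge(1+c)\kappa$. Take the dense Gaussian prior with $u^2=\kappa_1^2/p$. For the claim about sparse changes, take the sparse version with $d=\min(p,\lfloor s_0/p\rfloor-1)$. In that version $\omega/d\to0$, and $\Delta$ has at most $s_0$ nonzero entries.

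Under Assumption~\ref{A3}, $f'$ and $f''$ are integrable, so $f'$ is bounded. Thus Lemma~\ref{lem:post} applies to both versions. In both, $\|\Theta\|_F/\kappa_1\to1$ in probability and $\bar P(\mathcal G)\to1$. So $\Delta\in\mathcal D(\kappa,p^{-1/5})$ with probability tending to one.

Given $\F_{t-1}$, the residuals $R_{t,i}$ are independent under $\bar P$, with densities
\[
f\,(1+m_{t,i}\psi+v_{t,i}\phi/2)+\bar\E(r_{U_{t,i}}\mid\F_{t-1}).
\]
The functional $\mathsf D$ is convex. So its values at the last term have expected sum at most $C\omega pu^\gamma\le CLu^{\gamma-4}\to0$. By parity, $\E\psi\phi=0$. Lemma~\ref{lem:LR} therefore applies with $b=\gamma/2$ and
\[
S=\sum_{t,i}\bar\E\Big(I_1m_{t,i}^2+\frac{I_2}4v_{t,i}^2\Big)\le\{1+o(1)\}\Lambda_1 .
\]
Here we used \eqref{eq:msharp} in cases (i) and (ii), and \eqref{eq:mgen} in case (iii). Hence, under $\bar P$,
\begin{equation}\label{eq:K}
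\mathcal L\le\mathcal K+o_P(L),\qquad\mathcal K\ge0,\qquad\bar\E\mathcal K\le\{1+o(1)\}\Lambda_1/2 .
\end{equation}

We now show that $\mathcal K$ concentrates. Fix $\epsilon>0$. Apply Lemma~\ref{lem:power} to the times $1,\dots,\bar\omega$, with a jump size slightly below $\kappa_1$ and with scores as in the previous proof. It gives a statistic with $\E e^W\le1$ without a change, and with $W\ge(1-\epsilon)\Lambda_1/2$ with $\bar P$-probability tending to one. A change of measure gives
\[
\bar P(\mathcal L\le W-\sqrt L)\le e^{-\sqrt L}\,\E e^W\to0 .
\]
As $\epsilon$ is arbitrary, $\mathcal K\ge\{1-o_P(1)\}\Lambda_1/2$. Since $\mathcal K\ge0$, this and the mean bound in \eqref{eq:K} force $\mathcal K/\Lambda_1\to1/2$ in probability.

Therefore $\mathcal L\le(1-\eta/8)L$ with probability tending to one. Let $\mathcal A$ be the event that a given level-$\alpha$ monitor raises an alarm in $(0,\omega]$. Then
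\[
\bar P(\mathcal A)\le e^{(1-\eta/8)L}\alpha+o(1)\to0 .
\]
The average power under the prior tends to zero, and so does its infimum over $\mathcal D(\kappa,p^{-1/5})$.

For Remark~\ref{rem:general}, take $\kappa_1=2\kappa$. Then \eqref{eq:mgen} gives $S=o(L)$, so $\mathcal L\le o_P(L)$ by Lemma~\ref{lem:LR}, and the last step is unchanged. \qed

\subsection*{Proof of Corollary~\ref{cor:TS}:}

Write $\|R_s\|^2-p=(\|\eps_s\|^2-p)+2\eps_s'U_s+\|U_s\|^2$, with $U_s=0$ before the change. By Doob's inequality, the first two terms contribute $O_P(1)$ to $T_t$, uniformly over $t\in(t^*,t^*+\omega]$. The sum of the third increases in $t$ to $\{1+o_P(1)\}\omega\kappa^2$, by Lemma~\ref{lem:mom}. Hence
\[
\max_t|T_t|=\{1+o_P(1)\}\kappa^2\sqrt{\omega/(pV)}+O_P(1),
\]
which proves the claims about power.

The formula for the ratio follows from \eqref{eq:opt}. Integration by parts gives $\E(\eps^2-1)\phi=2$, so $VI_2\ge4$ by the Cauchy--Schwarz inequality. Equality forces $f''=c(x^2-1)f$ with $c>0$. Then $f$ is a nonnegative, square integrable eigenfunction of a harmonic oscillator, so it is Gaussian. For Gaussian $f$ the ratio is $\{1+\sqrt{1+16L/(h\kappa^4)}\}/2$. It tends to one exactly when $L/\kappa^4\to0$, which is equivalent to $\omega^*=o(p)$.

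For the level, let $f$ be Gaussian and split $\omega$ consecutive times into $\nu$ groups of nearly equal length. Apply the chi-square Chernoff bound to $T_t$ at the start of each group, and its maximal version to the increments within the group. For $z^2\asymp L$, the probability of a false alarm is at most
\[
\nu\big[2e^{-\{1-o(1)\}(1-\epsilon)^2z^2/2}+4e^{-c\nu\epsilon^2z^2}\big].
\]
Choosing $\epsilon$ small and then $\nu$ large shows that $z^2=(2+\epsilon')L$ suffices for each fixed $\epsilon'>0$. Now let $\epsilon'\to0$ slowly. \qed

\subsection*{Proof of Corollary~\ref{cor:plug}:}

Without a change, the fitted residuals are $\eps_t+U_t$ with $U_t=(B-\hat B)Z_t$. The sum $\mathcal U=\sum_t\|U_t\|^2$ over a window is a nonnegative quadratic form in the errors. Its matrix $K$ has $\tr K\le C\omega\|\hat B-B\|_F^2$ and $\|K\|\le C\|\hat B-B\|^2$. The Hanson--Wright inequality \cite{RV} implies that such a form exceeds $C(\tr K+y\|K\|)$ with probability at most $2e^{-y}$. So $\mathcal U=o(1)$ outside an event of probability $2\alpha^2$.

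Off that event, the two conditional moment terms subtracted in \eqref{eq:super} sum to at most
\[
C\Big(\mathcal U\sum\sigma_{t,i}^2\Big)^{1/2}+\Big(\tfrac13+C\sqrt{\mathcal U}\Big)\sum\sigma_{t,i}^2\le\Big(\tfrac13+\epsilon\Big)\sum\sigma_{t,i}^2+o(1).
\]
The false alarm probability is thus at most $e^{-1+o(1)}\alpha+2\lceil\omega/k\rceil\alpha^2$, which is below $\alpha$ for large $p$.

By Lemma~\ref{lem:mom}(a), $\hat B$ is stable and its covariance satisfies $\|\hat\Gamma-\Gamma\|\to0$. After a change, the fitted residuals are $\eps_t+\hat\Theta\hat Y_t$, where $\hat Y_t=\hat\Gamma^{-1/2}Z_t$ and $\hat\Theta=(\Delta+B-\hat B)\hat\Gamma^{1/2}$. The process $\hat Y_t$ is $Y_t$ multiplied by a fixed matrix $I+o(1)$. So it satisfies Lemma~\ref{lem:mom} for some $\delta\to0$, with transition matrix $\Phi_0+o(1)$. Also $\|\hat\Theta\|\to0$, and $\|\hat\Theta\|_F\ge\{1-o(1)\}\kappa$ because $\omega\kappa^2\to\infty$. The proof of Lemma~\ref{lem:power} uses only these facts. By \eqref{eq:var}, the extra penalty is $\epsilon\Lambda_g+o_P(S)$, which does not affect the conclusion for small $\epsilon$. \qed

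\subsection*{Proof of Theorem~\ref{th:edge}:}

\emph{Detection.} Raise an alarm whenever some $|R_{t,i}|$ exceeds $\sqrt{2\beta+1}$. This monitor has no false alarms. Given $\F_{t-1}$, it raises an alarm at time $t$ with probability at least $c\min(1,\sum_i|U_{t,i}|^\beta)$.

Let $t>t^*+h$ and $\lambda_i=\|\Theta_i\|$. Given $\F_{t-h-1}$, the variable $U_{t,i}$ is a constant plus a symmetric linear form in the errors. By Lemma~\ref{lem:mom}, this form has variance at least $c\lambda_i^2$ and fourth moment at most $C\lambda_i^4$. By symmetry and the Paley--Zygmund inequality, $|U_{t,i}|\ge c\lambda_i$ with conditional probability at least $c$.

Put $Q=\sum_i\lambda_i^\beta\mathbf 1\{|U_{t,i}|\ge c\lambda_i\}$ and $\bar Q=\sum_i\lambda_i^\beta$. Since $\min(1,Q)\ge(Q/\bar Q)\min(1,\bar Q)$, the alarm probability given $\F_{t-h-1}$ is at least $c\min(1,\bar Q)$. Using every $(h+1)$-th time, the probability of no alarm in $\omega$ steps is at most $\exp\{-c\omega\min(1,\bar Q)\}$. Now $\bar Q\ge\kappa^\beta$ if $\beta<2$, and $\bar Q\ge p^{1-\beta/2}\kappa^\beta$ if $\beta>2$. This proves detection in (a), and in (b) when $\Lambda_e\to\infty$.

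If $\Lambda_c\ge(2+\eta)L$, use \eqref{eq:W} with $a=0$, with $J_1$ close to $I_1$, with any $g_2$ allowed in Step I, and with $\nu$ large. Lower $\kappa$ until $\Lambda_g=(2+\eta/2)L$, and apply Lemma~\ref{lem:power}.

\emph{Lower bound in (a).} Here $\kappa\to0$. Let $\Theta$ have a single nonzero entry, equal to $\kappa$. Apply Lemma~\ref{lem:LR} with $z_j=0$. By Lemma~\ref{lem:ex}(b) with $j=0$, the expected sum of the $\mathsf D(r_j)$ is at most $C\omega\kappa^\beta\to0$. So $\mathcal L\le o_P(1)$, and the power tends to zero.

\emph{Lower bound in (b).} Take the dense Gaussian prior with $\Theta^0=0$ and $u^2=\kappa_1^2/p$, where $\kappa_1=(1+\epsilon)\kappa$. Choose the fixed $\epsilon>0$ so that $\Lambda_1:=(1+\epsilon)^4\Lambda_c\le(2-\eta/2)L$. Then $\omega pu^\beta\to0$, and hence $\omega pu^4\to0$.

Expand $f$ to degree one. By Lemma~\ref{lem:ex}(b) and Lemma~\ref{lem:post}, Lemma~\ref{lem:LR} applies with $z=m_{t,i}\psi$ and any $b\in(2,\min(\beta,3))$. The bound \eqref{eq:mgen} gives $S\le\{1+o(1)\}\Lambda_1+o(1)$.

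Passing to a subsequence, we may assume that $\Lambda_1=o(L)$ or $\Lambda_1\asymp L$. In the first case $\mathcal L\le o_P(L)$. In the second case $\omega/p\to\infty$, so scores with $J_1$ close to $I_1$ and a large $\nu$ bring $\Lambda_g/\Lambda_1$ close to one. The argument following \eqref{eq:K} then gives $\mathcal L\le(1-\eta/8)L$ with probability tending to one. In both cases the average power tends to zero. \qed

\end{document}
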